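\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\sos}{sos}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\def\bbR{\mathbb{R}}
\def\bbC{\mathbb{C}}
\def\bbE{\mathbb{E}}
\def\bbA{\mathbb{A}}
\def\bbL{\mathbb{L}}
\def\sfW{\mathsf{W}}
\def\sfG{\mathsf{G}}
\def\sfF{\mathsf{F}}
\def\sfJ{\mathsf{J}}
\def\cV{\mathcal{V}}
\def\cN{\mathcal{N}}
\def\cMI{\mathcal{C}_{\mathrm{MI}}}
\def\cBNH{\mathcal{C}_{\mathrm{BNH}}}
\def\cBGM{\mathcal{C}_{\mathrm{BGM}}}

\begin{document}

\title{Attainable Semidefinite Bounds in Bayesian Quantum Estimation: A No-Go Theorem and a Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether the optimal Bayes risk of a $d$-level model with $n$ parameters, under quadratic loss with a constant weight, is the value of a semidefinite program (SDP). For qubits it is, since the Bayesian Gill-Massar bound is attainable. We prove that for every full-parameter model with $d\geq3$, no finite system of linear matrix inequalities describes the achievable mean-square error matrices, even with auxiliary variables. For $d\geq3$, $n\geq8$ and any fixed full-rank averaged state, no SDP with data affine in the first moments gives the optimal risk of all models. We then consider SDPs whose data are affine in both the averaged state and the first moments. Such an SDP can be exact for all models if and only if $n=1$, $d=2$, or $(d,n)=(3,2)$. These are also exactly the cases in which the Bayesian Nagaoka-Hayashi bound is always attainable. The results allow SDPs of any finite size and use no complexity assumption.
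\end{abstract}

\begin{IEEEkeywords}
Quantum parameter estimation, Bayes risk, attainability, semidefinite programming.
\end{IEEEkeywords}

\section{Introduction}
In Bayesian quantum estimation one chooses a measurement and an estimator to minimize the mean-square error (MSE) averaged over a prior. The best estimator is always the posterior mean, so the whole difficulty lies in the measurement. The usual approach is to derive a computable lower bound, most often a semidefinite program (SDP), and then to ask whether some measurement attains it.

Personick solved the one-parameter problem \cite{personick}, and his bound extends to several parameters \cite{rubio}. The Bayesian Nagaoka-Hayashi (B-NH) bound \cite{suzuki} is a tighter SDP. It is attained by two-parameter qubit models \cite{albarelli}, and further cases of saturation have been found numerically \cite{bia}. Zhao, Yamagata and Suzuki \cite{zys} solved every qubit model with a Bayesian version of the Gill-Massar bound \cite{gm}, the B-GM bound. Their key lemma describes all information matrices of qubit measurements by positivity and one trace inequality. They also found that the bound deteriorates in higher dimensions, where the search for an attainable bound remained open.

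More is known in point estimation. The Gill-Massar argument extends to spin-factor models \cite{spin}. The attainable bound is a conic program over separable operators \cite{ho}, which for two parameters reduces to the $2\times d$ separability problem \cite{ph}. A hierarchy of SDPs converges to it and certifies gaps above the Nagaoka-Hayashi bound for full qutrit models \cite{yi}. Deciding attainability of the standard bounds is NP-hard \cite{np}. However, neither a gap for one bound nor a hardness result rules out a larger SDP that is exact in a given dimension.

In this work we show that such an SDP generally does not exist. Theorem~\ref{thm:fixed} is a converse to the key lemma of \cite{zys}: for \emph{every} full-parameter model with $d\geq3$, the achievable information matrices and MSE matrices have no semidefinite description. For $d\geq3$ and $n\geq8$ parameters, it also excludes exact SDPs whose data are affine in the first moments, however they depend on the full-rank averaged state. A version holds for point estimation. Theorem~\ref{thm:class} treats all $d$ and $n$, for SDPs whose data are affine in the averaged state as well, as is the case for the B-NH bound. It gives a dichotomy. If $n=1$, $d=2$ or $(d,n)=(3,2)$, the B-NH bound is always attainable. Otherwise no SDP of this kind is exact for all models.

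We use the method of Scheiderer \cite{scheiderer}, in the elementary form by which Fawzi \cite{fawzi} showed that separable states beyond dimension $3\times2$ have no semidefinite description. Fawzi's theorem does not settle our question. The Bayes risk sees only a projection of the slice of a separable cone cut out by the normalization of the measurement, and slices and projections can be much simpler than the cone. The normalization also destroys the rescaling symmetry on which the method relies. We restore it by perturbing a whole projective measurement, and we construct polynomials for which the obstruction survives.

Section~II fixes the setting. Section~III proves the no-go theorem for a fixed averaged state, and Sec.~IV gives the classification. Section~V discusses what is left open.

\section{Preliminaries}
\subsection{Problem Settings}
Let $S_\theta$ be density matrices on $\bbC^d$, $d\geq2$, with $\theta\in\bbR^n$. We write $\bbE$ for the average over a prior with mean $m$ and finite covariance $\mathsf{V}_0$. A decision consists of a finite positive-operator-valued measure (POVM) $\Pi=\{\Pi_x\}$ and estimates $t_x\in\bbR^n$. Its MSE matrix is
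\[
\mathsf{V}=\sum_x\bbE\big[(t_x-\theta)(t_x-\theta)^\top\Tr S_\theta\Pi_x\big].
\]
For a constant weight $\sfW>0$, the optimal Bayes risk is $\cMI=\inf\Tr\sfW\mathsf{V}$. The averaged state and the first moments are
\[
S:=\bbE[S_\theta],\qquad D_j:=\bbE[\theta_jS_\theta].
\]
We assume $S>0$ throughout; otherwise one restricts to its support.

The substitution $\theta\to\sqrt{\sfW}\theta$ reduces any weight to $\sfW=I$. In that case $\cMI=\bbE|\theta|^2-g(S,D)$, where
\begin{equation}\label{eq:g}
g(S,D):=\sup_{\Pi,t}\sum_x\Tr(2t_x\cdot D-|t_x|^2S)\Pi_x
=\sup_\Pi\sum_{x,j}\frac{(\Tr D_j\Pi_x)^2}{\Tr S\Pi_x}.
\end{equation}
Every state $S>0$ and every tuple $D$ of Hermitian matrices come from a model. Indeed, put $m_j=\Tr D_j$, take $\theta$ uniform on a large ball around $m$ with covariance $\sigma^2I$, and set $S_\theta=S+\sigma^{-2}\sum_j(\theta_j-m_j)(D_j-m_jS)$.

The function $g$ is homogeneous of degree one. Compressing a POVM to a block shows that
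\begin{equation}\label{eq:sum}
g(S'\oplus S'',D'\oplus0)=g(S',D').
\end{equation}

\subsection{Bayesian Gill-Massar Bound \cite{zys}}
Give the Hermitian matrices the inner product $\langle A,B\rangle=\re\Tr SAB$, and choose an orthonormal basis $\hat L_0=I,\hat L_1,\dots,\hat L_{d^2-1}$. Define
\[
\sfJ[\Pi]:=\Big[\sum_x\frac{\langle\hat L_j,\Pi_x\rangle\langle\hat L_k,\Pi_x\rangle}{\Tr S\Pi_x}\Big]_{j,k\geq1},\qquad
h(\sfG):=\sup_{\sfJ\in\mathcal J}\Tr\sfG\sfJ ,
\]
where $\mathcal J$ is the convex set of all $\sfJ[\Pi]$. Let $L_j$ solve $D_j=\frac12(SL_j+L_jS)$, and expand $L_j=m_jI+\sum_{k\geq1}R_{jk}\hat L_k$. Then \eqref{eq:g} gives
\begin{equation}\label{eq:h}
\cMI=\Tr\sfW\mathsf{V}_0-h(R^\top\sfW R).
\end{equation}
We call the model, with its prior, \emph{full} if $n=d^2-1$ and $R$ is invertible.

Splitting the elements of a POVM into rank-one matrices cannot decrease $\sfJ[\Pi]$. For a rank-one POVM, Parseval's identity gives $\Tr\sfJ[\Pi]=d-1$. Hence
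\[
\cMI\geq\cBGM:=\Tr\sfW\mathsf{V}_0-(d-1)\|R^\top\sfW R\|_\infty ,
\]
where $\|\cdot\|_\infty$ is the largest eigenvalue. Equality holds for $d=2$: one measures $\sum_kv_k\hat L_k$, with $v$ a leading eigenvector of $R^\top\sfW R$.

\subsection{Bayesian Nagaoka-Hayashi Bound \cite{suzuki}}
For $\sfW=I$ this bound reads $\cMI\geq\cBNH:=\bbE|\theta|^2-g_{\rm NH}(S,D)$, with
\begin{equation}\label{eq:nh}
g_{\rm NH}(S,D):=\sup\Big\{\sum_j\Tr(2D_jX_j-S\bbL_{jj})\ \Big|\
\Gamma:=\begin{pmatrix}I&X^\top\\X&\bbL\end{pmatrix}\geq0\Big\}.
\end{equation}
Here $X$ is a column of Hermitian blocks $X_j$, $X^\top$ is the row of the same blocks, and the blocks $\bbL_{jk}=\bbL_{kj}$ are Hermitian.

\subsection{Semidefinite Formulas}
A \emph{spectrahedral shadow} is a projection of the solution set of a linear matrix inequality. Affine spaces, the positive semidefinite matrices and the positive definite matrices are examples. A real function $f$ on a spectrahedral shadow $\Omega$ has a \emph{semidefinite formula} if
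\[
f(u)=\inf_{c,y}\{c\mid\bbA(u,c,y)\geq0\}\qquad(u\in\Omega)
\]
for some affine map $\bbA$ into real symmetric matrices. The size of $\bbA$ and the number of auxiliary variables $y$ are finite but arbitrary. Hermitian matrices give the same notion.

Affine substitutions and the addition of affine functions preserve this property. It is also shared by every finite function $u\mapsto\sup\{\ell(u,y)\mid\bbA(y)\geq0\}$ with $\ell$ affine in each argument. This follows from SDP duality, since any feasible matrix inequality becomes strictly feasible after restricting to the affine hull of its solutions and removing the common kernel. In particular $g_{\rm NH}$ has a semidefinite formula in $(S,D)$. Where they are finite, so do support functions of spectrahedral shadows and Legendre transforms of functions with a semidefinite formula.

\section{No-Go Theorem}
We show that a semidefinite formula would force certain polynomials to be sums of squares. We then exhibit one that is not.

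\subsection{Sums of Squares}
For a finite-dimensional space $\cV$ of real functions, let $\sos\cV$ be the cone of sums of squares of elements of $\cV$. This cone is closed under pointwise limits. To see this, write $f_\nu=v^\top G_\nu v$, where $v$ is a column of basis functions and $G_\nu\geq0$. Choose $\dim\cV$ points at which the values of $v$ are independent. Convergence at these points bounds $G_\nu$, so a subsequence converges. The same argument applies to $f_\nu=v_\nu^\top G_\nu v_\nu$ when $v_\nu\to v$ pointwise.

The next two lemmas are versions of arguments in \cite{gpt,scheiderer,fawzi}.

\begin{lemma}\label{lem:factor}
Let $f$ have a semidefinite formula on $\Omega$. Let $\ell_\omega$ be affine functions with $\ell_\omega\leq f$ on $\Omega$, depending semialgebraically on $\omega\in U(d)\times\bbR^k$, $k\geq0$. Then there is a finite-dimensional space $\cV$ of real analytic functions on a nonempty open set of $\omega$ such that $\omega\mapsto c-\ell_\omega(u)$ lies in $\sos\cV$ whenever $u\in\Omega$ and $c\geq f(u)$.
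\end{lemma}
\begin{proof}
Include the constraint $u\in\Omega$ in $\bbA$, make $\bbA$ strictly feasible, and append a constant diagonal entry $1$. The affine function $c-\ell_\omega(u)$ is nonnegative on the feasible set. By duality there is a matrix $Z(\omega)$ such that, for all feasible $(u,c,y)$,
\[
c-\ell_\omega(u)=\Tr Z(\omega)^\top\bbA(u,c,y)Z(\omega).
\]
We may choose $Z$ semialgebraic in $\omega$, and it is then analytic on a nonempty open set \cite{bcr}. Let $\cV$ be spanned by $1$ and the entries of $Z$. The right side is the sum of the squared entries of $\sqrt{\bbA}\,Z$, so it lies in $\sos\cV$. Adding nonnegative constants and taking limits covers every $c\geq f(u)$.
\end{proof}

\begin{lemma}\label{lem:scale}
Let $\cV$ be a finite-dimensional space of analytic functions of $(a,b)$, with $a$ in a ball around $0$ and $b$ in an open set; $b$ may be absent. Let $\cV_0$ be spanned by the lowest-order Taylor terms in $a$ of the elements of $\cV$. Then $\cV_0$ is finite-dimensional. If $f_\nu\in\sos\cV$, $0<\epsilon_\nu\to0$, and $f_\nu(\epsilon_\nu a,b)\to f(a,b)$ pointwise, then $f\in\sos\cV_0$.
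\end{lemma}
\begin{proof}
Filter $\cV$ by the order of vanishing along $a=0$. By analyticity, only the zero function has infinite order. Take a basis $v_i$ adapted to this filtration, with orders $o_i$. The lowest-order terms of the $v_i$ form a basis of $\cV_0$, and they are the limits of $\epsilon_\nu^{-o_i}v_i(\epsilon_\nu a,b)$. Now apply the closedness argument above.
\end{proof}

We apply these lemmas to the following projective measurements. For $\zeta=\sum_{i\geq2}\zeta_ie_i\in\bbC^d$, let $u_1(\zeta),\dots,u_d(\zeta)$ be the columns of
\[
U(\zeta):=\exp(\zeta e_1^\dagger-e_1\zeta^\dagger).
\]
Put $T_\delta:=\mathrm{diag}(\delta,1,\dots,1)$. Expanding the exponential gives
\begin{equation}\label{eq:expand}
\begin{split}
T_\delta u_1(\delta\zeta)&=\delta(e_1+\zeta)+O(\delta^3),\\
T_\delta u_i(\delta\zeta)&=e_i-\delta^2\bar\zeta_i(e_1+\zeta/2)+O(\delta^3)\qquad(i\geq2).
\end{split}
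\end{equation}

\subsection{A Qutrit Obstruction}
Fix a qutrit state $S>0$. By a \emph{quartic} we mean a function $F(z)$ on $\bbC^3$ that is a real quadratic form in the Hermitian matrix $zz^\dagger$. For a unitary $U$ with columns $u_i$, define
\[
\Phi_F(U):=\sum_{i=1}^3\frac{F(u_i)}{u_i^\dagger Su_i}.
\]

\begin{lemma}\label{lem:quartic}
No finite-dimensional space $\cV$ of analytic functions on a nonempty open subset of $U(3)$ satisfies $\Phi_F\in\sos\cV$ for all nonnegative quartics $F$.
\end{lemma}
\begin{proof}
Suppose $\cV$ exists, and choose the basis of $\bbC^3$ so that the open set contains $I$. Put
\[
\kappa:=1+\frac{S_{11}}{4S_{22}}+\frac{S_{11}}{4S_{33}},
\]
and fix $a>0$ with $2\kappa a^2<1$. With $\xi=z_2\bar z_1=\xi_1+i\xi_2$, $\eta=z_1\bar z_3=\eta_1+i\eta_2$ and $w=z_2\bar z_3$, define
\[
F:=2|z_1|^4+(\im w)^2+a^2(\re w)^2+\frac{\xi_2^2+\eta_2^2}{a}-2N,\qquad N:=\xi_1\eta_2-\xi_2\eta_1 .
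\]
To check $F\geq0$ it suffices to take $z_1=1$, so that $w=\xi\eta$. Then
\[
N^2=(\im w)^2-4\xi_2\eta_2(\re w+\xi_2\eta_2)\leq(\im w)^2+4|\xi_2\eta_2||\re w|.
\]
Consequently
\[
2|N|\leq2|\im w|+2a|\re w|+\frac{2|\xi_2\eta_2|}{a}
\leq2+(\im w)^2+a^2(\re w)^2+\frac{\xi_2^2+\eta_2^2}{a}.
\]

Apply the hypothesis to the nonnegative quartics $S_{11}\delta^{-4}F(T_\delta z)$, and evaluate at $U(\delta\zeta)$. From now on write $\xi=\zeta_2$ and $\eta=\bar\zeta_3$. By \eqref{eq:expand}, the quadruple $\delta^{-2}(|z_1|^2,z_2\bar z_1,z_1\bar z_3,z_2\bar z_3)$ at $z=T_\delta u_i(\delta\zeta)$, $i=1,2,3$, tends to
\[
(1,\xi,\eta,\xi\eta),\qquad(0,-\xi,0,-\xi\eta/2),\qquad(0,0,-\eta,-\xi\eta/2).
\]
Lemma~\ref{lem:scale} therefore writes
\[
f=2+\kappa\big[(\im\xi\eta)^2+a^2(\re\xi\eta)^2\big]+\kappa_2\xi_2^2+\kappa_3\eta_2^2-2N
\]
as a sum $\sum_kf_k^2$ of squares of real polynomials, where $\kappa_i=(1+S_{11}/S_{ii})/a$.

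Since $f$ has degree two in each of $\xi$ and $\eta$, every $f_k$ is affine in each. Since $f$ is constant on the $\xi_1$-axis and on the $\eta_1$-axis, the monomials $\xi_1$ and $\eta_1$ do not occur in $f_k$. Thus
\[
f_k=c_k+\alpha_k\xi_2+\beta_k\eta_2+B_k(\xi,\eta)
\]
with $B_k$ real bilinear. Put $\lambda=\sum_k\alpha_k\beta_k$. Comparing terms of equal bidegree gives
\[
\sum_kc_k^2=2,\qquad
\sum_kB_k^2=\kappa\big[(\im\xi\eta)^2+a^2(\re\xi\eta)^2\big],\qquad
\sum_kc_kB_k=-N-\lambda\xi_2\eta_2 .
\]
At $\xi=\bar\eta=1\pm i$, the Cauchy-Schwarz inequality yields $(\lambda\pm2)^2\leq8\kappa a^2<4$. This cannot hold for both signs.
\end{proof}

\subsection{Fixed Averaged State}
For a real matrix $A$ of size $(d^2-1)\times(d^2-1)$, put
\[
c_{\rm CR}(A):=\inf\{\Tr A\sfJ^{-1}A^\top\mid\sfJ\in\mathcal J,\ \sfJ>0\}.
\]
This is the attainable Cram\'er-Rao bound at $S$, with weight $A^\top A$, for the model whose symmetric logarithmic derivatives are the $\hat L_k$, $k\geq1$. Local unbiasedness fixes the estimator operators to be $\sum_kA_{jk}\hat L_k$, so the Nagaoka-Hayashi bound \cite{conlon} for this model has a semidefinite formula in $A$. We can now state the first main result.

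\begin{theorem}[No-go theorem]\label{thm:fixed}
Let $d\geq3$, and fix any state $S>0$.
\begin{enumerate}
\item[(i)] For every full model with averaged state $S$, the function $\sfW\mapsto-\cMI$ has no semidefinite formula on $\sfW>0$. Neither $\mathcal J$ nor the set of achievable MSE matrices is a spectrahedral shadow.
\item[(ii)] For every $n\geq8$, the function $D\mapsto g(S,D)$ has no semidefinite formula.
\item[(iii)] The function $A\mapsto c_{\rm CR}(A)$ has no semidefinite formula.
\end{enumerate}
\end{theorem}
\begin{proof}
We first reduce to a qutrit. Write $S=S'\oplus S''$ with $S'$ of size three, and choose $\hat L_1,\dots,\hat L_8$ supported on the first block. Let $\hat D_k=\frac12(S\hat L_k+\hat L_kS)$ for $1\leq k\leq8$, and let $h_3$ be the function $h$ of the state $S'/\Tr S'$. By \eqref{eq:g} and \eqref{eq:sum},
\[
g(S,B\hat D)=h(B^\top B\oplus0)=h_3(B^\top B)\qquad(B\in\bbR^{8\times8}).
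\]

If any assertion in (i) fails, then by \eqref{eq:h} the function $h(R^\top\sfW R)$ has a semidefinite formula on $\sfW>0$. The formula extends to $\sfW\geq0$, because the value at $\sfW$ is the infimum of the values at positive definite $\sfW'\geq\sfW$. Choose $C$ with $CR=(I_8\ \ 0)$ and substitute $\sfW=C^\top\sfG C$. This gives a formula for $h_3(\sfG)$ on $\sfG\geq0$.

If (ii) fails, then $B\mapsto h_3(B^\top B)$ has a formula. The same follows if (iii) fails. Indeed, invertible matrices are dense in $\mathcal J$, so for $B$ of the same size as $A$,
\[
\sup_A\{2\Tr BA^\top-c_{\rm CR}(A)\}=h(B^\top B).
\]
It thus suffices to take $d=3$ and to exclude formulas for $h(\sfG)$ and for $h(B^\top B)$.

Let $F$ be a nonnegative quartic. Expand it as a quadratic form in the coordinates $\langle\hat L_j,zz^\dagger\rangle$, $0\leq j\leq8$. Let $F_{00}$ be the coefficient with $j=k=0$, and let $\sfF$ be the symmetric block with $j,k\geq1$. For a rank-one POVM $\{z_xz_x^\dagger\}$ the mixed terms sum to zero, because $\langle\hat L_j,I\rangle=0$ for $j\geq1$. Hence
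\[
\sum_x\frac{F(z_x)}{z_x^\dagger Sz_x}=F_{00}+\Tr\sfF\sfJ[\Pi].
\]
For small $\epsilon>0$, put $\sfG_\epsilon=I-\epsilon\sfF>0$ and $c_\epsilon=2+\epsilon F_{00}$. The Gill-Massar identity $\Tr\sfJ[\Pi]=2$ gives
\begin{equation}\label{eq:slack}
c_\epsilon-\Tr\sfG_\epsilon\sfJ[\Pi]=\epsilon\sum_x\frac{F(z_x)}{z_x^\dagger Sz_x}\geq0 .
\end{equation}
Since rank-one POVMs suffice, $h(\sfG_\epsilon)\leq c_\epsilon$.

Let $\sfJ_U$ be the matrix $\sfJ[\Pi]$ of the measurement along the columns of $U$. If $h(\sfG)$ has a formula, apply Lemma~\ref{lem:factor} with $\ell_U(\sfG)=\Tr\sfG\sfJ_U$. By \eqref{eq:slack},
\[
c_\epsilon-\ell_U(\sfG_\epsilon)=\epsilon\Phi_F(U).
\]
If $h(B^\top B)$ has a formula, apply the lemma with $\ell_U(B)=\Tr(B+B^\top-I)\sfJ_U$. This is a minorant because $(B-I)^\top(B-I)\geq0$, and
\[
c_\epsilon-\ell_U(\sqrt{\sfG_\epsilon})=\epsilon\Phi_F(U)+O(\epsilon^2).
\]
In either case, divide by $\epsilon$ and let $\epsilon\to0$. We obtain $\Phi_F\in\sos\cV$ with $\cV$ independent of $F$, contradicting Lemma~\ref{lem:quartic}.
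\end{proof}

The obstruction already appears when two copies of a qubit are measured together.

\begin{corollary}[Two copies of a qubit]
Let the Bloch vector of a qubit state $\rho$ have a prior density on the ball. Let $\theta\in\bbR^9$ list its monomials of degree one and two, and let $S_\theta=\rho\otimes\rho$. Then $\sfW\mapsto-\cMI$ has no semidefinite formula.
\end{corollary}
\begin{proof}
The coefficients of $1,\theta_1,\dots,\theta_9$ in $\rho\otimes\rho$ form a basis of the Hermitian matrices that are block diagonal for the triplet and the singlet. The Gram matrix of these ten monomials under the prior is invertible. Hence $S,D_1,\dots,D_9$ span the same space, and so do $I,L_1,\dots,L_9$. Take the triplet as the first block. Then a matrix $C$ with $CR=(I_8\ \ 0)$ exists, and the proof of (i) applies.
\end{proof}

\section{Models with Few Parameters}
We now let $S$ vary, and consider formulas for $g$ in the pair $(S,D)$, where $S>0$ and $\Tr S=1$.

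\subsection{Dual Certificates}
Call a matrix polynomial
\[
p(t)=|t|^2S-2t\cdot D+Y
\]
with Hermitian coefficients \emph{admissible} if $p(t)\geq0$ for all $t\in\bbR^n$. Here $S$ need not be normalized or invertible, and we set $p(\infty):=S$. By \eqref{eq:g}, an admissible $p$ with $S>0$ certifies $g(S,D)\leq\Tr Y$.

Admissibility is preserved by congruences $p\mapsto\Psi^\dagger p\Psi$ and by translations and dilations of $t$. It is also preserved by the inversion $p(t)\mapsto|t|^2p(t/|t|^2)$, which exchanges $p(0)$ and $p(\infty)$.

\begin{lemma}\label{lem:merge}
Let $d\geq3$, and suppose $g$ has a semidefinite formula in $(S,D)$. Fix nonzero $t_2,\dots,t_{d-1}\in\bbR^n$, and put $t_d=\infty$. Then there is a nonempty open set $O\subset\bbR^n$ with the following property.

Let $t_1\in O$, $0<\epsilon_\nu\to0$, and let $q_\nu\to q$ be admissible. Suppose that the matrices $q_\nu((t_i-t_1)/\epsilon_\nu)$, $i=2,\dots,d$, have null vectors, one each, spanning a hyperplane $\cN_\nu\subset\bbC^d$, and that $\cN_\nu\to\cN$. Then for every $\psi\notin\cN$, the function $z^\dagger q(t)z$ is a sum of squares of real polynomials on $\bbR^n\times(\psi+\cN)$.
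\end{lemma}
\begin{proof}
Put $t_i'=t_i/|t_i|^2$ for $2\leq i<d$, and $t_d'=0$. Consider the decision that measures along the columns of $U$ and reports $t_1',\dots,t_d'$, where $t_1'=t$ is a free variable. By \eqref{eq:g} it defines an affine minorant of $g$, indexed by $(U,t)$. Apply Lemma~\ref{lem:factor} with $c=\Tr Y$. It gives a space $\cV$ such that
\begin{equation}\label{eq:pvm}
u_1^\dagger p(t)u_1+\sum_{i\geq2}u_i^\dagger p(t_i')u_i\in\sos\cV
\end{equation}
for every admissible $p$ whose leading coefficient is a full-rank state. By scaling and closedness, \eqref{eq:pvm} holds for all admissible $p$. Choose the basis of $\bbC^d$ so that $\cV$ is analytic for $U$ near $I$ and $t$ in an open set $O'\not\ni0$.

Suppose $p(t_i')e_i=0$ for all $i\geq2$. Apply \eqref{eq:pvm} to $\delta^{-2}T_\delta pT_\delta$ and evaluate at $U(\delta\zeta)$. By \eqref{eq:expand}, the terms with $i\geq2$ are $O(\delta^2)$, and the first term tends to $(e_1+\zeta)^\dagger p(t)(e_1+\zeta)$. Apply Lemma~\ref{lem:scale} with $a=\zeta$ and $b=t$. The limit is then a sum of squares of polynomials in $(\re\zeta,\im\zeta)$, whose coefficients lie in a finite-dimensional space $\cV_1$ of analytic functions on $O'$ that does not depend on $p$. These polynomials are affine, since the limit is quadratic in $\zeta$.

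Let $O$ be the image of $O'$ under inversion. Let $\cV_2$ consist of the functions $|t|\,v(t/|t|^2)$ on $O$, with $v\in\cV_1$. Applying a congruence and the inversion, we obtain the following statement. If null vectors of $p(t_2),\dots,p(t_d)$ span a hyperplane $\cN'\not\ni\psi$, then on $O\times(\psi+\cN')$ the function $z^\dagger p(t)z$ is a sum of squares of real affine functions of $z$ with coefficients in $\cV_2$. This statement does not depend on the affine coordinates used on $\psi+\cN'$.

Apply it to $p_\nu(t)=q_\nu((t-t_1)/\epsilon_\nu)$, using affine parametrizations of $\psi+\cN_\nu$ that converge to one of $\psi+\cN$. Lemma~\ref{lem:scale}, now with $a=t-t_1$, gives the claim.
\end{proof}

\subsection{Two Parameters in Dimension Four}
\begin{lemma}\label{lem:42}
For $(d,n)=(4,2)$, the function $g$ has no semidefinite formula in $(S,D)$.
\end{lemma}
\begin{proof}
Identify $t$ with $\alpha\in\bbC$. We use the positive map of Woronowicz \cite{wor2}, in the corrected form of \cite{hakye}:
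\[
q(\alpha)=\begin{pmatrix}
4-4\re\alpha+3|\alpha|^2&2\alpha-2&0&0\\
2\bar\alpha-2&2&\alpha&0\\
0&\bar\alpha&2|\alpha|^2&-2\alpha-|\alpha|^2\\
0&0&-2\bar\alpha-|\alpha|^2&4+2|\alpha|^2
\end{pmatrix}.
\]
Its leading principal minors are $q_{11}>0$, $4+2|\alpha|^2$, $|\alpha|^2|2+\alpha|^2$ and $0$, so $q$ is admissible. The vector $e_2$ is a null vector of $q(\infty)$, and
\[
k(\alpha)=\big(2\alpha(\alpha-1),\ -\alpha q_{11},\ 4+2|\alpha|^2,\ \bar\alpha(2+\alpha)\big)^\top
\]
is a null vector of $q(\alpha)$. Modulo $e_2$, as $\alpha\to\infty$,
\[
\frac{k(\alpha)}{\alpha^2\bar\alpha}=\frac{2e_1}{\bar\alpha}+\frac{2e_3+e_4}{\alpha}+O(|\alpha|^{-2}).
\]

Suppose a formula exists. Use Lemma~\ref{lem:merge} with $q_\nu=q$, $t_2=1$, $t_3=2$ and a nonreal $t_1\in O$. Since $t_2-t_1$ and $t_3-t_1$ are independent over $\bbR$, the expansion shows that $\cN_\nu\to\{z_3=2z_4\}$. So $z^\dagger q(\alpha)z$ is a sum of squares on $\{z_3=1+2z_4\}$.

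Substitute the minimizing value $z_2=(1-\bar\alpha)z_1-\alpha z_3/2$. The result $r(\alpha,z_1,z_4)$ is a sum of squares, of degree two in $(\alpha,\bar\alpha)$ and of degree two in $z_1,z_4$ and their conjugates. Each squared polynomial therefore has the form
\[
A(\alpha,\bar\alpha)+\re\big[B(\alpha,\bar\alpha)z_1+C(\alpha,\bar\alpha)z_4\big]
\]
with $A,B,C$ affine. For $\alpha\neq1$ it vanishes at the normalized null vector, where
\[
z_1=\frac{2\alpha(\alpha-1)}{4(1-\bar\alpha)},\qquad z_4=\frac{\bar\alpha(2+\alpha)}{4(1-\bar\alpha)}.
\]
This rational identity holds with $\alpha$ and $\bar\alpha$ as independent variables. Its residue at $\bar\alpha=1$ gives
\[
2\alpha(\alpha-1)B(\alpha,1)+(2+\alpha)C(\alpha,1)=0 .
\]
The affine function $C(\alpha,1)$ vanishes at $0$ and at $1$. It is therefore zero, and so is $B(\alpha,1)$. Thus $r$ does not depend on $z_1$ when $\alpha=1$. But there $r$ contains the term $3|z_1|^2$, a contradiction.
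\end{proof}

\subsection{Three Parameters in Dimension Three}
Here we first construct a real biquadratic form. It encodes the four-cycle obstruction to positive semidefinite matrix completion \cite{grone}. For $x=(x_0,x_1,x_2)$ and $y=(y_0,y_1,y_2)$, put
\begin{gather*}
P(x)=|x|^2+x_0x_1,\qquad A=x_0y_1+x_1y_0+x_2y_2,\qquad B=\Lambda^2x_0y_0-2\Lambda A,\\
f=\gamma P(x)|y|^2+\Lambda^2x_1^2y_1^2+x_0y_0B
=\gamma P(x)|y|^2-A^2+\Lambda^2x_1^2y_1^2+(\Lambda x_0y_0-A)^2 .
\end{gather*}

\begin{lemma}\label{lem:form}
There are $\gamma>1$ and $\Lambda>0$ such that $f>0$ for all nonzero $x,y$, and $f$ is not a sum of squares of bilinear forms.
\end{lemma}
\begin{proof}
On the set $x_0y_0=x_1y_1=0$ we have $A^2\leq P(x)|y|^2$. If $x_0x_1=0$, this is the Cauchy-Schwarz inequality. Otherwise $y_0=y_1=0$, and it follows from $P(x)\geq x_2^2$. Fix $\gamma>1$ and restrict to unit vectors. Then $f\geq\gamma P|y|^2-A^2>0$ in a neighborhood of this set. On the compact complement, $f>0$ for all large $\Lambda$.

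Choose $\gamma_\nu\to1$ and $\Lambda_\nu\to\infty$ for which $f$ is positive, and suppose that each of these forms is a sum of squares. Regard $A$ as a linear form and $P(x)|y|^2$ as a quadratic form $\mathcal P$ in the matrix $X=xy^\top$. The quadratic forms vanishing on rank-one matrices are spanned by the $2\times2$ minors. So there are combinations $M_\nu$ of minors with
\[
\gamma_\nu\mathcal P-A^2+M_\nu\geq0\quad\text{on}\quad\{X_{11}=0,\ X_{00}=A/\Lambda_\nu\}.
\]
These subspaces converge to $\mathcal M=\{X_{00}=X_{11}=0\}$.

The $M_\nu$ are bounded. Otherwise a normalized limit $M\neq0$ would be nonnegative on $\mathcal M$. It vanishes on the matrix units $E_{jk}$ spanning $\mathcal M$, hence on all of $\mathcal M$. This is impossible, because each minor has a monomial free of $X_{00}$ and $X_{11}$, and distinct minors share no monomial.

Passing to a limit, we obtain a form $\mathcal Q=\mathcal P-A^2+M$ that is nonnegative on $\mathcal M$. It vanishes at $xy^\top$ for $x=(s,0,1)$, $y=(0,s,1)$, and also for $x=(0,s,1)$, $y=(s,0,1)$. Taking $s=\pm1$ shows that its kernel on $\mathcal M$ contains $E_{02}+E_{21}$ and $E_{12}+E_{20}$. Hence
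\[
\mathcal Q(E_{02}+E_{12})=\mathcal Q(E_{20}+E_{21}).
\]
Both matrices have rank one, and the two values are $3$ and $2$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:33}
For $(d,n)=(3,3)$, the function $g$ has no semidefinite formula in $(S,D)$.
\end{lemma}
\begin{proof}
Fix $f$ as in Lemma~\ref{lem:form}. For $t=(s,x_1,x_2)$, put $x=(1-\epsilon s,x_1,x_2)$. Define a Hermitian matrix $q_\epsilon(t)$ by
\begin{align*}
z^\dagger q_\epsilon(t)z={}&|z_3-sz_2-i\Lambda x_1z_1|^2+|sz_1+i\Lambda x_1z_2|^2+\gamma P(x)(|z_1|^2+|z_2|^2)\\
&+B\big(x,(|z_1|^2,\re\bar z_1z_2,\im\bar z_1z_2)\big).
\end{align*}
The terms in $sx_1$ from the first two squares cancel. So the part of $q_\epsilon$ quadratic in $t$ is $Q_\epsilon(t)\,\mathrm{diag}(1,1,0)$, where
\[
Q_\epsilon(t)=s^2+\Lambda^2x_1^2+\gamma P(-\epsilon s,x_1,x_2)
\]
is positive definite for all $\epsilon\geq0$.

Set $z_1=1$, $z_2=y_1+iy_2$ and $y_0=1$. Using $1=x_0+\epsilon s$, we find
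\begin{equation}\label{eq:chart}
z^\dagger q_\epsilon(t)z=|z_3-sz_2-i\Lambda x_1|^2+(s-\Lambda x_1y_2)^2+f(x,y)+\epsilon sB(x,y).
\end{equation}
Since $f$ is strictly positive, the two middle terms add up to at least $c(s^2+|x|^2|y|^2)$ for some $c>0$. They dominate the last term when $\epsilon$ is small. By homogeneity and continuity in $z$, we then have $q_\epsilon(t)\geq0$ for all $t$.

For $\epsilon>0$, the matrix $q_\epsilon(1/\epsilon,0,0)$ has the null vector $e_2+e_3/\epsilon$. The leading coefficient has the null vector $e_3$. These two vectors span $\{z_1=0\}$.

Suppose a formula exists. In Lemma~\ref{lem:merge}, take any $t_2\neq0$ and any $t_1\in O$ different from $t_2$. Choose linear maps $K_\epsilon$ with $|K_\epsilon t|^2=Q_\epsilon(t)$ that send $(1,0,0)$ to a positive multiple of $t_2-t_1$. Along a sequence $\epsilon\to0$ they converge to an invertible map. The polynomials $q_\epsilon\circ K_\epsilon^{-1}$ are admissible and satisfy the hypotheses of the lemma. Hence \eqref{eq:chart} with $\epsilon=0$ is a sum of squares.

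Now substitute $z_3=sz_2+i\Lambda x_1$ and $s=\Lambda x_1y_2$. This writes $f$, at $x_0=y_0=1$, as a sum of squares of polynomials. By degree, they are affine in $x$ and in $y$. Homogenizing contradicts Lemma~\ref{lem:form}.
\end{proof}

\subsection{Attainability}
For the remaining cases we need a comparison that is visible in the numerical examples of \cite{zys}.

\begin{lemma}\label{lem:nhgm}
In every dimension, $\cBNH\geq\cBGM$.
\end{lemma}
\begin{proof}
By an affine change of $\theta$ and a scaling of the loss, we may assume $\sfW=I$, $m=0$ and $\|R^\top R\|_\infty=1$; the case $R=0$ is trivial. We must show $g_{\rm NH}\leq d-1$.

Put $H=I+t\cdot L$ and $A=H\sqrt S$, so that $\Tr A^\dagger A=1+|R^\top t|^2$. Then
\begin{align*}
p(t):=|t|^2S-2t\cdot D+I-S={}&(I-HS)^\dagger(I-HS)+(|t|^2-|R^\top t|^2)S\\
&+\sqrt S\,\big[(\Tr A^\dagger A)I-A^\dagger A\big]\sqrt S .
\end{align*}
The bracket equals $\sum_{a<b}(\bar AF_{ab})^\dagger(\bar AF_{ab})$, where $F_{ab}=e_ae_b^\top-e_be_a^\top$. Hence $p$ is a sum of terms $C(t)^\dagger C(t)$, with $C(t)=\sum_{\mu=0}^nt_\mu C_\mu$ and $t_0=1$.

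Let $\Gamma$ be feasible in \eqref{eq:nh}. Its blocks satisfy $\Gamma_{\mu\nu}=\Gamma_{\nu\mu}$, so $t_\mu t_\nu M\mapsto\Tr M\Gamma_{\mu\nu}$ is a well-defined linear functional on quadratic matrix polynomials. It sends $C^\dagger C$ to $\sum_{\mu,\nu}\Tr C_\nu\Gamma_{\nu\mu}C_\mu^\dagger\geq0$. Applying it to $p$ shows that the objective in \eqref{eq:nh} is at most $\Tr(I-S)=d-1$.
\end{proof}

We arrive at the second main result.

\begin{theorem}[Classification]\label{thm:class}
For $d\geq2$ and $n\geq1$, the following are equivalent.
\begin{enumerate}
\item[(a)] $\cMI=\cBNH$ for every $n$-parameter model on $\bbC^d$, every prior with $S>0$, and every constant weight.
\item[(b)] The function $g$ has a semidefinite formula in $(S,D)$.
\item[(c)] $n=1$, $d=2$, or $(d,n)=(3,2)$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a)$\Rightarrow$(b). Every $(S,D)$ comes from a model, so (a) gives $g=g_{\rm NH}$.

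(b)$\Rightarrow$(c). A formula for $(d,n)$ restricts to fewer parameters by setting some $D_j=0$. It restricts to smaller dimensions by \eqref{eq:sum} and homogeneity. Every pair outside (c) thus reduces to $(4,2)$ or $(3,3)$, which Lemmas~\ref{lem:42} and~\ref{lem:33} exclude.

(c)$\Rightarrow$(a). Take $\sfW=I$. For $d=2$, Lemma~\ref{lem:nhgm} and \cite{zys} give $\cMI=\cBGM\leq\cBNH\leq\cMI$. In the other cases, let $(X,\bbL)$ be feasible in \eqref{eq:nh}. We find a decision whose value in \eqref{eq:g} is at least the objective. For $n=1$ the spectral measurement of $X_1$ does this, since $\bbL\geq X_1^2$.

For $(d,n)=(3,2)$ we use the reduction to separability that appears for point estimation in \cite{ph}. Put $Z=X_1+iX_2$ and $M=\bbL_{11}+\bbL_{22}$. Compressing $\bbL\geq XX^\top$ by the vectors $(1,\pm i)$ gives $M\geq Z^\dagger Z$ and $M\geq ZZ^\dagger$. So the matrix on the left below is positive semidefinite, and so is its partial transpose. On $\bbC^2\otimes\bbC^3$ every such matrix is separable \cite{wor1,horodecki}. Therefore
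\[
\begin{pmatrix}I&Z^\dagger\\Z&M\end{pmatrix}
=\sum_x\begin{pmatrix}1&\bar\alpha_x\\\alpha_x&|\alpha_x|^2\end{pmatrix}\otimes\Pi_x
+\begin{pmatrix}0&0\\0&1\end{pmatrix}\otimes M'
\]
with finitely many $\Pi_x\geq0$ and with $M'\geq0$. Thus $\{\Pi_x\}$ is a POVM. With $t_x=(\re\alpha_x,\im\alpha_x)$ we have $\sum_xt_x\Pi_x=X$ and $\sum_x|t_x|^2\Pi_x\leq M$, as required.
\end{proof}

\section{Discussion and Outlook}
For full models, the failure of the B-GM bound above dimension two cannot be repaired by finitely many further matrix inequalities. Among SDPs with data affine in $(S,D)$, the B-NH bound is exact for all models of size $(d,n)$ whenever any such SDP is. Outside the cases of Theorem~\ref{thm:class}, a hierarchy of these SDPs may converge, but no fixed level is exact for all models.

The theorems concern exact semidefinite formulas. They do not restrict approximations, exact solutions for special families, or expressions of other kinds. Two questions remain open. For $2\leq n\leq7$ we have not excluded SDPs whose data depend nonaffinely on $S$. In point estimation, Theorem~\ref{thm:fixed} concerns the dependence on a factor $A$ of the weight, and we do not know whether the set of achievable covariance matrices is a spectrahedral shadow.

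\end{document}
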